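# Optimal double sampling for the weighted quantile treatment effect process: exact minimax risk under a follow-up budget

Claude

*Autonomous unpublished manuscript*

**Summary.** When outcomes are missing-not-at-random, weighted quantile treatment effects can be recovered by following up some of the nonrespondents. We determine how best to do so when only $m=n^{\mu+o(1)}$ of $n$ individuals can be followed up and the nuisance functions are Hölder smooth, with average exponent $s$ in dimension $d$. We obtain the exact local minimax risk for the whole quantile process, over all sequential designs and all estimators, for every bounded Lipschitz bowl-shaped loss. This gives the narrowest attainable uniform confidence band. The semiparametric design bound is attainable for $\mu\le 4s/d$. Beyond that point, designs with inclusion probabilities of order $m/n$ lose the root-$m$ rate, while a design that targets individuals with close neighbours keeps it. The counterfactual part of the bound is then multiplied by $(J+1)/(J-1)$, where $J$ is the largest size of cluster of which the cohort contains many more than $m$. We also give the exact smoothness condition under which this description holds throughout; below it, third-order terms raise the risk further.

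**Key words:** Double sampling; Higher-order influence functions; Missing-not-at-random; Optimal design; Quantile treatment effects; Uniform confidence bands.

## 1. Introduction

Quantile treatment effects describe how a treatment shifts each part of an outcome distribution (Firpo, 2007). In electronic health records they must often be estimated with outcomes that are missing for reasons related to their values. Double sampling addresses this by ascertaining the missing outcomes of a subsample (Frangakis and Rubin, 2001; Levis et al., 2022). Sun et al. (2023) developed pointwise and uniform inference for weighted quantile treatment effects (WQTEs) in this design, using parametric nuisance models. They observed that the capacity for follow-up does not keep pace with the size of a database, and they left two problems open. One is to find the best sampling rule under a budget. The other is to understand the nonparametric problem through higher-order semiparametric theory.

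These problems have been studied separately. The standard approach to the first minimizes a semiparametric variance bound over sampling probabilities, which leads to Neyman allocation (Neyman, 1938). Recent examples are Zrnic and Candès (2024), Harada and Taguri (2025) and Nwankwo, Goldkind and Zhou (2025). Armstrong (2022) showed that dependent and sequential designs cannot improve on such optimized bounds. Kallus and Mao (2020) and Chakrabortty and Dai (2022) allow the fraction of observed outcomes to vanish. In this literature, attainment of the bound rests on sufficiently accurate nuisance estimates.

For the second problem, Robins et al. (2008, 2009, 2017) showed that with complete data the efficiency bound for a mean effect is attainable when $s>d/4$, under conditions on the covariate density. When $s<d/4$ the error is at least of order $n^{-4s/(d+4s)}$. Zhang, Liu and Zhang (2026) construct higher-order estimators for quantile effects. The sample is not chosen by design in these papers.

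We show that the two problems must be solved together. Once the budget is a vanishing fraction of the cohort, there is a range of budgets in which root-$m$ estimation is possible but the semiparametric bound is unattainable by any design. We find the bound that replaces it, for a fixed quantile and for the entire process, and we construct a design and estimator that attain it.

Several ingredients are borrowed. The weights use the higher-order corrections of Robins et al. (2008), the independent sample splits of Newey and Robins (2018), and a variant of the twicing kernels of Newey, Hsieh and Robins (2004). The lower bounds use mixtures of local perturbations, as in Birgé and Massart (1995) and Robins et al. (2009). The extrapolation geometry behind the factor $(J+1)/(J-1)$ is that of Elfving (1952). Close pairs also drive the variance estimator of Shen et al. (2020). All proofs are in the Supplementary Materials.

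## 2. Weighted quantile treatment effects

### 2.1 Notation

Let $Y\in[0,1]$ be the outcome, $Z\in\{0,1\}$ the treatment and $X\in\mathcal X=[0,1]^d$ the covariates. Let $R=1$ if $Y$ is initially observed and $R=0$ otherwise. A law $P$ of $(Y,R,Z,X)$ is described by the joint density $p_z(x)$ of $(Z,X)$ and the conditional density $\nu_{zr}(y\mid x)$ of $(Y,R)$ at $(y,r)$. Write

$$F_z(y\mid x)=\mathrm{pr}(Y\le y\mid z,x),\quad \pi_z(x)=\mathrm{pr}(R=0\mid z,x),\quad G_z(y\mid x)=\mathrm{pr}(Y\le y\mid z,x,R=0).$$

The Hölder norm $\|\cdot\|_\alpha$ controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. We fix a compact interval $\mathcal T\subset(0,1)$, possibly a single point, and write $\|\cdot\|$ for the supremum norm over $\mathcal T$.

### 2.2 Estimands and identification

Given known weight functions $g_0,g_1\ge0$, set

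$$a=g_0p_0+g_1p_1,\qquad \Psi_z(y)=\int a(x)F_z(y\mid x)\,dx .$$

Let $Q_z(\tau)$ solve $\Psi_z(Q)=\tau\Psi_z(1)$, and put $D_z(\tau)=\Psi_z'\{Q_z(\tau)\}$. The target is

$$\theta(\tau)=Q_1(\tau)-Q_0(\tau),\qquad \tau\in\mathcal T .$$

Under consistency and no unmeasured confounding, $g_0=g_1=g$ gives the WQTE of Sun et al. (2023) with known weight $g$. The choice $(g_0,g_1)=(0,1)$ gives the effect among the treated.

## 3. The proposed framework

### 3.1 Double sampling under a budget

The first phase consists of $n$ independent copies of $(R,RY,Z,X)$. A *design* then selects at most $m$ nonrespondents, one at a time, and observes their outcomes. Each selection may depend on all first-phase data, on the outcomes already obtained, and on external randomization. Throughout, $\log m/\log n\to\mu\in(0,1)$.

### 3.2 Assumptions

Fix $\alpha\ge\beta>0$, $0<\alpha_0\le\min(\beta,1)$ and constants $c_0,C_0>0$. Put $s=(\alpha+\beta)/2$.

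**Assumption 1.** $\|g_z\|_\alpha<\infty$ and $g_0+g_1>0$ on $\mathcal X$.

**Assumption 2.** $p_z\ge c_0$, $\|p_z\|_\alpha\le C_0$ and $\sup_y\|F_z(y\mid\cdot)\|_\beta\le C_0$.

**Assumption 3.** $\nu_{zr}\ge c_0$ and $\|\nu_{zr}\|_{\alpha_0}\le C_0$ as a function of $(y,x)$.

These assumptions are in force throughout, and $\mathcal P$ denotes the resulting model. The exponent $\alpha_0$ may be arbitrarily small, and missingness may depend on $Y$. Fix $P_0\in\mathcal P$ at which the inequalities of Assumptions 2 and 3 are strict. Let $\mathcal U_\delta$ contain the laws in $\mathcal P$ whose $p_z$ and $\nu_{zr}$ are uniformly within $\delta$ of those of $P_0$.

A *loss* $\ell$ is a nonnegative, bounded, Lipschitz function of a bounded function on $\mathcal T$, with symmetric convex sublevel sets. Define

$$\mathcal R^-_\ell=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\text{design},\,\hat\theta}\ \sup_{P\in\mathcal U_\delta}E_P\,\ell\{\sqrt m(\hat\theta-\theta_P)\}.$$

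Define $\mathcal R^+_\ell$ with $\limsup$ in place of $\liminf$, and write $\mathcal R_\ell$ when the two agree.

The answer depends on the exponents

$$\mu_J=\frac{4sJ}{4s+(J-1)d}\quad(J\ge2),\qquad \mu^*=\frac{4\alpha+2\beta}{d}.$$

If $s<d/4$, the $\mu_J$ decrease to $4s/d$. With $\lambda_J=(J+1)/(J-1)$, set

$$\lambda(\mu)=\begin{cases}1,&\mu\le4s/d,\\ \lambda_J,& s<d/4\text{ and }\mu_{J+1}<\mu<\mu_J.\end{cases}$$

**Assumption 4.** $\lambda(\mu)$ is defined and $\mu<\mu^*$.

The inequality $\mu<\mu^*$ is automatic except on the step $J=2$, because $\mu_3<6s/d\le\mu^*$. It is automatic there too when $\mu^*\ge\mu_2$, which for $\alpha=\beta$ means $s\ge d/12$. Theorem 5 shows that this condition is sharp.

To interpret $\mu_J$, note that confounding at spatial scale $h$ can cause bias $h^{2s}$. It must therefore be resolved down to $h=m^{-1/(4s)}$. The cohort contains about $n(nh^d)^{J-1}$ clusters of $J$ individuals at that scale, and this number greatly exceeds $m$ when $\mu<\mu_J$.

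### 3.3 A design and estimator based on signed weights

Fix $J\ge2$, and define for $\lambda\ge1$

$$a_z^\lambda=g_zp_z+\lambda g_{1-z}p_{1-z}.$$

Thus $\lambda$ inflates the part of the target population for which treatment $z$ is counterfactual.

*Pilot.* Set aside $m_0=\lfloor\sqrt m\rfloor$ units and follow up all nonrespondents among them. Form histogram estimates of $p_z$ and $\nu_{zr}$, and choose $\check P\in\mathcal P$ nearly closest to them in supremum norm. Then $\check P$ is consistent in that norm, uniformly over $\mathcal P$. A check mark denotes a quantity computed under $\check P$. Split the remaining units into $J+4$ folds of equal size $n'$, discarding any remainder.

*Kernels.* Let $\Pi_h^k$ be the $L_2$ projection onto polynomials of degree at most $k$ on the dyadic cubes of side $h$. Put $N=\lceil\alpha\rceil-1$ and $\Pi_h=\Pi_h^N$, and identify operators with their kernels. With $L\asymp\log n$ a power of two, define

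$$I-K_h=(I-\Pi_h^{2N})(I-H_h)(I-\Pi_h^{2N}),\qquad H_h=\Pi^0_{h/L}.$$

For a small $\varepsilon>0$, choose dyadic scales $\bar h$, $r_k=2^{-k}r_0$ and nondecreasing $h_k$, for $0\le k\le k_*$, with

$$\bar h^d\asymp n^{-1+\varepsilon},\quad r_0^d\asymp m^{-1},\quad r_{k_*}^d\asymp n^{-1+2\varepsilon},\quad n(nh_k^d)^{J-1}\asymp n^{\varepsilon}r_k^{-d}.$$

Then $nh_k^d\le Cn^{-\varepsilon/(J-1)}$, and $h_k\le\bar h\le r_{k_*}$ for large $n$.

*Weights for arm $z$.* Write $p=p_z$, $q=p_{1-z}$, $\bar p=\Pi_{\bar h}p$ and $\bar q=\Pi_{\bar h}q$. Let $M=\lceil\log^2n\rceil$, and let $\hat p_1,\dots,\hat p_M$ be empirical projection estimates of $\bar p$ from disjoint subfolds of size $\asymp n/M$. The series

$$\frac1{2C_0}\sum_{k=0}^M\prod_{l\le k}\Big(1-\frac{\hat p_l}{2C_0}\Big)$$

estimates $1/\bar p$. Products of independent copies of this series, and of an independent estimate of $\bar q$, give estimates $\hat\omega_0,\hat\omega_1,\hat\omega_J$ of $\omega_0=1/\bar p$ and $\omega_j=\bar q/\bar p^{\,j}$. One fold is used for these, and another for an independent copy $\hat\omega_0'$.

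From $J$ further folds, one for each, form the empirical kernel estimates $\tilde q$ of $K_hq$ and $\tilde p_1,\dots,\tilde p_{J-1}$ of $K_hp$. Define

$$w^h=g_z+g_{1-z}\Big\{\hat\omega_0\tilde q+\frac{\hat\omega_1-\hat\omega_J\prod_{l<J}\tilde p_l}{J-1}\Big\}.\tag{1}$$

The term with $\tilde q$ gives positive weight to a unit with a close neighbour in the other arm. The product gives negative weight to a unit with $J-1$ close neighbours in its own arm.

Call the last two folds $\mathcal A$ and $\mathcal B$. Define the random measures

$$T(f)=\frac1{n'}\sum_{i\in\mathcal A}g_{Z_i}(X_i)f(X_i),\qquad V_k(f)=\frac1{n'}\sum_{i\in\mathcal A:\,Z_i=z}w^{h_k}(X_i)f(X_i),$$

and the calibration function

$$\Gamma=\sum_{k=0}^{k_*}(\Pi_{r_k}-\Pi_{r_{k-1}})(T-V_k),\qquad \Pi_{r_{-1}}=0 .$$

A unit of arm $z$ receives weight $w_i=w^{h_0}(X_i)/n'$ if $i\in\mathcal A$, weight $w_i=\hat\omega_0'(X_i)\Gamma(X_i)/n'$ if $i\in\mathcal B$, and weight zero otherwise.

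*Follow-up.* An *allocation* is a probability density $\phi_z(x)$ on $\{0,1\}\times\mathcal X$ that is bounded and bounded away from zero. Given $\phi$, draw independent indicators $S_i$ with probabilities

$$\eta_i=\min\Big\{1,\frac{(m-m^{3/4})c_i}{\sum_jc_j}\Big\},\qquad c_i=(1-R_i)|w_i|\,\frac{\phi_{Z_i}}{\check a^{\lambda_J}_{Z_i}\check\pi_{Z_i}}(X_i),$$

and follow up the units with $S_i=1$. Stop if the budget runs out; by Chebyshev's inequality this has vanishing probability.

*Estimator.* With $e_i(y)=1(Y_i\le y)-\check G_{Z_i}(y\mid X_i)$, set

$$\hat\Psi_z(y)=\sum_{i:Z_i=z,\ w_i\ne0}w_i\Big[R_i1(Y_i\le y)+(1-R_i)\Big\{\check G_z(y\mid X_i)+\frac{S_i}{\eta_i}e_i(y)\Big\}\Big].$$

Let $\hat Q_z(\tau)=\inf\{y\in[0,1]:\hat\Psi_z(y)\ge\tau\hat\Psi_z(1)\}$, taken to be 1 if the set is empty, and let $\hat\theta=\hat Q_1-\hat Q_0$.

### 3.4 Asymptotic theory for fixed quantiles

Write $G_z^\tau(x)=G_z\{Q_z(\tau)\mid x\}$. Under $P_0$, define

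$$\sigma(\lambda)=\sum_z\frac1{D_z(\tau)}\int a_z^\lambda\pi_z\{G_z^\tau(1-G_z^\tau)\}^{1/2}dx .$$

The quantity $\sigma(1)^2$ is the semiparametric bound under Neyman allocation.

**Theorem 1.** *Let $\mathcal T=\{\tau\}$. Under Assumption 4, $\mathcal R_\ell=E\,\ell[\sigma\{\lambda(\mu)\}\xi]$, where $\xi$ is standard normal.*

The factor $\lambda_J$ has a simple explanation. Fine-scale confounding can shift the outcome distribution of a unit by an amount linear in the size of its cluster. The counterfactual population corresponds to cluster size zero, while follow-up can reach only sizes $1,\dots,J$ in useful numbers. Extrapolating a line from $[1,J]$ to $0$ multiplies the standard error by $(J+1)/(J-1)$.

### 3.5 Asymptotic theory for the entire quantile process

Let $\mathbb G_{\lambda,\phi}$ be the centred Gaussian process on $\mathcal T$ with covariance

$$\Sigma_{\lambda,\phi}(\tau,\tau')=\sum_z\frac1{D_z(\tau)D_z(\tau')}\int\frac{(a_z^\lambda\pi_z)^2}{\phi_z}\big\{\min(G_z^\tau,G_z^{\tau'})-G_z^\tau G_z^{\tau'}\big\}\,dx .$$

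**Theorem 2.** *Let $\mu<\min(\mu_J,\mu^*)$, and let $\varepsilon$ be sufficiently small. For every bounded Lipschitz functional $\ell$, the procedure of Section 3.3 satisfies*

$$E_P\,\ell\{\sqrt m(\hat\theta-\theta_P)\}-E\,\ell(\mathbb G_{\lambda_J,\phi})\to0,$$

*where $\mathbb G$ is computed under $P$. The convergence is uniform over $P\in\mathcal P$ and over allocations with values in a fixed compact subset of $(0,\infty)$. It also holds in probability conditionally on the pilot, so $\phi$ may be chosen from the pilot.*

Our main result states that no design or estimator can improve on this family. Put $\mathcal V_\ell(\lambda)=\inf_\phi E\,\ell(\mathbb G_{\lambda,\phi})$, computed under $P_0$.

**Theorem 3.** *If $\lambda(\mu)$ is defined, then $\mathcal R_\ell^-\ge\mathcal V_\ell\{\lambda(\mu)\}$. Under Assumption 4,*

$$\mathcal R_\ell=\mathcal V_\ell\{\lambda(\mu)\}.$$

The same signed weights therefore serve every quantile and every loss, and only the allocation depends on the loss. Knowledge of $P_0$ is not needed: one can minimize the Gaussian risk under $\check P$ over a large bounded class of allocations. Critical values for bands can likewise be simulated under $\check P$.

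**Corollary 1.** *Under Assumption 4, let*

$$c^*=\inf\Big\{c:\ \sup_\phi\mathrm{pr}(\|\mathbb G_{\lambda(\mu),\phi}\|\le c)>0.95\Big\}.$$

*If $c<c^*$, no design admits a band $\hat\theta\pm c/\sqrt m$ whose asymptotic coverage exceeds $0.95$ uniformly over some $\mathcal U_\delta$. If $c>c^*$, a procedure of Section 3.3 does. The same holds at any other level.*

### 3.6 Limits of conventional designs and of second-order theory

The next result covers simple random, stratified, Neyman and multiwave sampling, provided that their inclusion probabilities are $O(m/n)$.

**Theorem 4.** *Let $s<d/4$. Let $\bar\eta_n\le1$ satisfy $n\bar\eta_n\ge n^{4s/d+c}$ for some $c>0$. Suppose that, under every $P\in\mathcal P$, each unit is followed up with conditional probability at most $\bar\eta_n$ given the first-phase data, outside a first-phase event of uniformly vanishing probability. Then, for every estimator, $\tau$, $\delta>0$ and $\epsilon_n\to0$,*

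$$\liminf_n\sup_{P\in\mathcal U_\delta}\mathrm{pr}_P\Big\{|\hat\theta(\tau)-\theta_P(\tau)|>\epsilon_n(n^2\bar\eta_n)^{-2s/(d+4s)}\Big\}\ge\frac12 .$$

For $\bar\eta_n\asymp m/n$ and $\mu>4s/d$, the rate $(mn)^{-2s/(d+4s)}$ is polynomially slower than $m^{-1/2}$. The choice $\bar\eta_n=1$ covers every design and gives the quantile analogue of the bound of Robins et al. (2009). It shows that root-$m$ estimation is impossible when $\mu>\mu_2$.

**Theorem 5.** *Suppose that $\mu^*<\mu_2$, and let $\mu^\dagger=3/(2/\mu_2+1/\mu^*)$, which lies in $(\mu^*,\mu_2)$. For each $\mu\in(\mu^\dagger,\mu_2)$ there is $\lambda>3=\lambda(\mu)$ such that $\mathcal R^-_\ell\ge\mathcal V_\ell(\lambda)$ for every loss.*

Since $\sigma(\lambda)$ is strictly increasing, the formula of Theorem 3 holds for all losses and on all steps if and only if $\mu^*\ge\mu_2$. Equivalently, $\beta d\le2(\alpha+\beta)(2\alpha+\beta)$.

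## 4. Illustration

Take $d=10$, $\alpha=\beta=1$, $g_0=g_1=1$, and a true propensity score of $1/2$ that is unknown to the analyst. Then $a_z^{\lambda_J}=aJ/(J-1)$, so the whole limiting process is multiplied by $J/(J-1)$.

| Budget exponent | $J$ | Variance relative to the Neyman bound | Relative band width |
|---|---|---|---|
| $\mu\le2/5$ | unbounded | 1 | 1 |
| $5/11<\mu<8/17$ | 4 | 16/9 | 4/3 |
| $8/17<\mu<1/2$ | 3 | 9/4 | 3/2 |
| $1/2<\mu<4/7$ | 2 | 4 | 2 |
| $\mu>4/7$ | none | no root-$m$ estimator | no root-$m$ band |

Infinitely many further steps lie between $2/5$ and $5/11$. At $\mu=0.55$ the proposed procedure has error of order $n^{-0.275}$. A conventional design with the same budget has error at least of order $n^{-0.222}$.

## 5. Discussion

With rough nuisance functions, the value of following up a patient depends on the other patients in the database, and not only on that patient's record. A sampling probability of order $m/n$ based on $(Z,X)$ cannot exploit this. Minimizing the semiparametric bound is therefore the right design principle only up to $\mu=4s/d$.

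Several cases remain open. We have not determined the exact risk at the thresholds $\mu=\mu_J$, or in the range $\mu^*\le\mu<\mu_2$, where we give only lower bounds. The upper bound uses $\alpha\ge\beta$ and known smoothness, and we assume that every attempted follow-up succeeds. Finally, the construction is designed for an asymptotic proof, and its finite-sample behaviour has not been studied.

## Supplementary Materials

Constants $C$ may change from line to line. They do not depend on $n$ or on $P\in\mathcal P$. We write $\langle f,f'\rangle=\int ff'$.

### S.1 Two standard facts

**(F1)** Consider centred Gaussian processes on $\mathcal T$ with variance at most $B$ and $E\{\mathbb G(\tau)-\mathbb G(\tau')\}^2\le B|\tau-\tau'|^{\alpha_0}$. By Kolmogorov's criterion their laws are tight and $E\|\mathbb G\|\le C\sqrt B$. A subsequence argument then shows that, for bounded Lipschitz $\ell$, $E\ell(\mathbb G)$ is uniformly continuous in the covariance kernel on this class. The processes $\mathbb G_{\lambda,\phi}$ belong to such a class with $B\le C/\inf\phi$.

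**(F2)** Suppose that the derivatives $\Psi_n'$ are equicontinuous, bounded, and bounded away from zero, with $\Psi_n(0)=0$. Let $\gamma\to0$ and $\hat\Psi_n=\Psi_n+\gamma\mathbb Z_n+o_P(\gamma)$ uniformly, where $\mathbb Z_n$ is bounded in probability, asymptotically equicontinuous, and vanishes at 1. Then the first-crossing quantiles satisfy

$$\hat Q_n-Q_n=-\gamma\,\mathbb Z_n(Q_n)/\Psi_n'(Q_n)+o_P(\gamma)$$

uniformly on $\mathcal T$. Indeed, the crossing lies within $O_P(\gamma)$ of $Q_n$, and there $\hat\Psi_n$ is linear up to $o_P(\gamma)$.

### S.2 Properties of the weights

**Lemma 1.** *The kernel $K_h$ vanishes unless its arguments share an $h$-cube, and $|K_h-H_h|\le C/(Lh^d)$. Moreover, $\|(I-K_h)f\|_\infty\le Ch^\alpha\|f\|_\alpha$ and*

$$|\langle(I-K_h)f,f'\rangle|\le\|(I-\Pi_h^{2N})f\|_2\,\|(I-\Pi_h^{2N})f'\|_2.\tag{2}$$

*Proof.* With $\Pi=\Pi_h^{2N}$ and $H=H_h$,

$$K_h-H=\Pi(I-H)+(I-H)\Pi-\Pi(I-H)\Pi .$$

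Within an $h$-cube the kernel of $\Pi$ is bounded by $Ch^{-d}$ and has Lipschitz constant $Ch^{-d-1}$. Subtracting its average over cubes of side $h/L$ leaves at most $C/(Lh^d)$. This bounds each of the three terms. The other claims follow from the definition of $K_h$, Taylor's theorem, and the fact that $I-H$ is an orthogonal projection. ∎

**Lemma 2.** *Each $\hat\omega$ has bias $O(1/n)$, and*

$$|\mathrm{cov}\{\hat\omega(x),\hat\omega(x')\}|\le n^{-1+o(1)}\{1+\bar h^{-d}1(x,x'\text{ share an }\bar h\text{-cube})\}.\tag{3}$$

*For large $n$, $E\,w^{h_k}(x)^2\le n^{1-\varepsilon/2}r_k^d$ and*

$$\mathrm{var}\,T(f)+\mathrm{var}\,V_k(f)\le n^{-\varepsilon/2}r_k^d\|f\|_2^2.\tag{4}$$

*Proof.* Each $\hat p_l$ satisfies (3). Let $A$ and $A'$ be the values of $1-\bar p/(2C_0)$ at $x$ and $x'$. For large $n$ they lie in $[0,1-c]$ for a fixed $c>0$, so truncating the geometric series causes bias $O(1/n)$.

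Let $v=o(1)$ be the covariance of one factor at $x$ and $x'$. For $k\le k'$, the $k$th product at $x$ and the $k'$th product at $x'$ have covariance

$$A'^{\,k'-k}\{(AA'+v)^k-(AA')^k\}.$$

Its absolute value is at most $k|v|(1-c)^{k'-1}$. Summing over $k,k'$, and treating $k>k'$ symmetrically, gives (3) for the series. The bound passes to products of finitely many independent factors with bounded means.

By Lemma 1, each of $\tilde q,\tilde p_l$ has bounded mean. Its covariance is $O\{L^d/(nh^d)\}$ within an $h$-cube and $O(1/n)$ otherwise. Put $\Lambda=\{L^d/(nh^d)\}^{J-1}$. Each term of (1) has independent factors. Its covariance is therefore $O(\Lambda)$ within an $h$-cube, $O(1)$ elsewhere within an $\bar h$-cube, and at most $n^{-1+o(1)}$ otherwise. Also $E\,w^h(x)^2\le C\Lambda$.

Conditioning on $w^h$ and applying Schur's test gives, for $h=h_k$,

$$\mathrm{var}\,V_k(f)\le C\{\Lambda/n+\Lambda h^d+\bar h^d+n^{-1+o(1)}\}\|f\|_2^2.$$

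The expression in braces is at most $n^{-\varepsilon+o(1)}r_k^d$ by the choice of scales. The bound for $T$ is immediate. ∎

**Proposition 1.** *Let $W(b)=\sum_{i:Z_i=z}w_ib(X_i)$, and define $|W|(b)$ with $|w_i|$ in place of $w_i$. Under the conditions of Theorem 2, uniformly over $\mathcal P$ and $\|b\|_\infty\le1$:*

*(a) $E\,W(b)-\int ab=o(m^{-1/2})$ if also $\|b\|_\beta\le1$;*

*(b) $\mathrm{var}\,W(b)=o(1/m)$;*

*(c) $E\sum_iw_i^2=o(1/m)$;*

*(d) $E\big||W|(b)-\int a_z^{\lambda_J}b\big|\to0$.*

*Proof.* Put $u=p/\bar p$, so that $\|u-1\|_\infty\le C\bar h^\alpha$. The mean of $T-V_k$ has density $\rho_k=a-p\,Ew^{h_k}$. Taking expectations in (1) and linearizing $(K_{h_k}p)^{J-1}$ about $p^{J-1}$ gives

$$\rho_k=\rho^\circ+f_1(I-K_{h_k})q-f_2(I-K_{h_k})p+O(h_k^{2\alpha}+1/n),\tag{5}$$

where $f_1=g_{1-z}u$, $f_2=g_{1-z}\bar q\,p^{J-1}/\bar p^{\,J}$, and

$$\rho^\circ=g_{1-z}\Big[-(q-\bar q)(u-1)+\bar q\Big\{\frac{u^J-u}{J-1}-(u-1)\Big\}\Big]=O(\bar h^{2\alpha}).$$

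On an $\bar h$-cube, $\bar p$ differs from a Taylor polynomial of $p$ by a polynomial of size $O(\bar h^\alpha)$. By Markov's inequality for polynomials, its $\alpha$-Hölder norm on that cube is bounded. The same then holds for $\bar q$, $f_1$ and $f_2$.

*(a)* Put $b_*=b-\Pi_{r_{k_*}}(bu)$ and $b_k=(\Pi_{r_k}-\Pi_{r_{k-1}})(bu)$. By independence of the folds and telescoping,

$$E\,W(b)-\int ab=-\langle\rho_0,b_*\rangle+\sum_{k\ge1}\langle\rho_k-\rho_0,b_k\rangle+O(1/n).$$

Since $\alpha\ge\beta$, we have $\|b_*\|_\infty\le Cr_{k_*}^\beta$, and $\|b_k\|_\infty\le Cr_k^\beta$ for $k\ge1$. On each $h_0$-cube, $f_jb_*$ is within $Ch_0^\beta$ of a polynomial of degree $2N$. Hence (2) and (5) give

$$|\langle\rho_0,b_*\rangle|\le C(h_0^{\alpha+\beta}+\bar h^{2\alpha}r_{k_*}^\beta+1/n).$$

For $h\in\{h_0,h_k\}$, the function $b_k$ is a polynomial of degree $N$ on each $h$-cube. So $f_jb_k$ is within $Cr_k^\beta h^\alpha$ of a polynomial of degree $2N$ there. The term $\rho^\circ$ cancels in $\rho_k-\rho_0$, and therefore

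$$|\langle\rho_k-\rho_0,b_k\rangle|\le C(r_k^\beta h_k^{2\alpha}+1/n).$$

Up to a bounded term, $\log(r_k^\beta h_k^{2\alpha})$ is affine in $k$, so it suffices to bound it at $k=0$ and $k=k_*$. The total bias is at most

$$C\log n\,\big\{h_0^{2s}+n^{-(1-2\varepsilon)(2\alpha+\beta)/d}+1/n\big\}.$$

Here $h_0^d\asymp n^{-1}(n^\varepsilon m/n)^{1/(J-1)}$. For small $\varepsilon$, the first term is polynomially smaller than $m^{-1/2}$ because $\mu<\mu_J$, and the second because $\mu<\mu^*$.

*(b) and (c).* The kernel $\Pi_{r_k}(x,\cdot)$ has bounded $L_1$ norm and squared $L_2$ norm $O(r_k^{-d})$. Thus (4) and (5) give

$$\sup_x\{E\,\Gamma(x)^2\}^{1/2}\le C\log n\,(n^{-\varepsilon/4}+\bar h^\alpha)\to0.\tag{6}$$

Together with Lemma 2 this proves (c).

The contribution of fold $\mathcal A$ to $W(b)$ has variance $o(1/m)$ by (4). Given $\Gamma$, the contribution of fold $\mathcal B$ has variance at most $C\bar h^dn^{o(1)}\|\Gamma\|_2^2$ by (3), and this has expectation $o(1/m)$. Its conditional mean is

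$$\sum_k(T-V_k)\{(\Pi_{r_k}-\Pi_{r_{k-1}})(bp\,E\hat\omega_0')\}.$$

By (4), this has standard deviation at most $C\sum_kn^{-\varepsilon/4}r_k^{d/2}=o(m^{-1/2})$. This proves (b).

*(d)* Fold $\mathcal B$ is negligible by (6). In $w^{h_0}$, replace each $\hat\omega$ by $\omega$ and $K_{h_0}$ by $H_{h_0}$. By Lemmas 1 and 2 and independence, this changes $w^{h_0}(x)$ by $o(1)$ in $L_1(P)$, uniformly in $x$. The result is $w_+-w_-$, where

$$w_+=g_z+g_{1-z}\Big(\omega_0\tilde q+\frac{\omega_1}{J-1}\Big)\ge0,\qquad w_-=\frac{g_{1-z}\omega_J\prod_l\tilde p_l}{J-1}\ge0 .$$

These two terms are independent, and $\mathrm{pr}(w_->0)\le Cnh_0^d\to0$. Hence $|w_+-w_-|=w_++w_-$ up to $o(1)$ in $L_1(P)$. Finally,

$$p\,E(w_++w_-)-g_zp-g_{1-z}q\Big(1+\frac2{J-1}\Big)\to0$$

uniformly, and the proof of (4) applies to $w_++w_-$. ∎

### S.3 Proof of Theorem 2

Consider any sequence of laws and allocations, and condition on the pilot. We may assume that $\check P$ is consistent along the sequence. We have

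$$\hat\Psi_z(y)=\sum_{Z_i=z}w_i1(Y_i\le y)+\mathbb M_z(y),\qquad \mathbb M_z(y)=\sum_{Z_i=z}w_i(1-R_i)\Big(\frac{S_i}{\eta_i}-1\Big)e_i(y).$$

*The complete-data term.* The weights depend only on the $(Z_i,X_i)$. Symmetrization and Lévy's inequality give

$$\sup_y\Big|\sum_{Z_i=z}w_i\{1(Y_i\le y)-F_z(y\mid X_i)\}\Big|=O_P\Big\{\Big(\sum_iw_i^2\Big)^{1/2}\Big\}=o_P(m^{-1/2}).$$

Next,

$$\sup_y|(W-EW)\{F_z(y\mid\cdot)\}|\le\int_0^1|(W-EW)\{\partial_yF_z(y\mid\cdot)\}|\,dy,$$

which is $o_P(m^{-1/2})$ by Proposition 1(b). With part (a), we obtain $\hat\Psi_z=\Psi_z+\mathbb M_z+o_P(m^{-1/2})$ uniformly.

*The sampling term.* By Proposition 1(c) and (d), for every bounded $f$,

$$\sum_{Z_i=z}|w_i|f(Y_i,R_i,X_i)-\int a_z^{\lambda_J}(x)E(f\mid z,x)\,dx\to0\quad\text{in probability}.\tag{7}$$

In particular, $\sum_ic_i\to1$. Condition now on the complete data. The summands of $\sqrt m\,\mathbb M_0$ and $\sqrt m\,\mathbb M_1$ are independent and centred. Those with $\eta_i=1$ vanish, and the others are $O(m^{-1/2})$ on the event $\sum_ic_i\le2$. Since $m\sum_iw_i^2\to0$, the conditional covariance of $\sqrt m\,\mathbb M_z$ is

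$$\sum_{Z_i=z}|w_i|(1-R_i)\frac{\check a_z^{\lambda_J}\check\pi_z}{\phi_z}(X_i)\,e_i(y)e_i(y')+o_P(1).$$

By (7), this equals

$$\int\frac{(a_z^{\lambda_J}\pi_z)^2}{\phi_z}\big\{G_z(y\wedge y'\mid x)-G_z(y\mid x)G_z(y'\mid x)\big\}\,dx+o_P(1).$$

Lindeberg's theorem gives the finite-dimensional limits along any subsequence on which these kernels converge.

For equicontinuity, split $e_i$ into its two terms. The part of $\sqrt m\,\mathbb M_z$ involving $\check G_z$ has increment variance $O_P(1)|y-y'|^2$, so Kolmogorov's criterion applies. The indicator part is a martingale in $y$. By (7), its increment over an interval $I$ has variance at most $C|I|+o_P(1)$. Doob's $L_4$ inequality bounds the probability of an oscillation larger than $x$ on $I$ by $Cx^{-4}|I|^2+o_P(1)$. Summing over a fine fixed partition proves equicontinuity.

Since $\mathbb M_z(1)=0$, facts (F2) and (F1) complete the proof. ∎

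### S.4 A family of priors

Unperturbed quantities now refer to $P_0$, and constants may depend on the fixed objects introduced below.

Fix smooth functions $\Delta_j(z,y,x)$, $1\le j\le K$, with $\int\Delta_j\,dy=0$. Let $\chi$ be the vector with entries $\Delta_j/\nu_{z0}$. Fix a number $\lambda$, and sequences $\varsigma\to0$ and $\gamma\to0$ with $\sqrt n\,\gamma\to\infty$.

The prior has finitely many *layers*. Layer $l$ has a scale $h_l$, an order $r_l\in\{1,2\}$, a constant coefficient $v_l$, and amplitudes $A_l=\varsigma h_l^\alpha$ and $A_l'=\varsigma h_l^\beta$. These scales are unrelated to those of Section 3.3. We require, for some $c>0$,

$$nh_l^d\le n^{-c},\qquad \gamma/(A_l'A_l^{r_l})\to0.\tag{8}$$

Take a smooth function $B\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}B(x-k)^2=1$. A *cell* $c$ consists of a layer, an arm and a lattice point $k\in\mathbb Z^d$, and it inherits the parameters of its layer. Its bump $B_c(z,x)$ equals $\prod_jB(x_j/h_l-k_j)$ on its arm and zero on the other arm. Within each layer, $\sum_cB_c^2=1$ and at most $2^d$ bumps are nonzero at any point.

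Under a base law, all the following variables are independent. The variable $U_c$ takes the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$, and $U'_{c1},\dots,U'_{cK}$ are random signs. Put $\psi_c=U_c$ in order one and $\psi_c=U_c^2-1$ in order two. Then

$$E\,\psi_cU_c^k=0\quad(0\le k<r_c),\qquad E\,\psi_cU_c^{r_c}=1.\tag{9}$$

For $t\in\mathbb R^K$, leave $\nu_{z1}$ unchanged and set

$$\tilde p_z=p_z\Big(1+\sum_cA_cU_cB_c\Big),\qquad \tilde\nu_{z0}=\nu_{z0}+\sum_j\Big(\gamma\lambda t_j+\sum_cA_c'U'_{cj}B_c\Big)\Delta_j.$$

Normalizing $\tilde p$ defines a law $P$. The perturbations tend to zero in the Hölder norms of Assumptions 2 and 3. Hence $P\in\mathcal U_\delta$ for each fixed $t$ and all large $n$.

Given $t$, the prior makes the cells independent. Relative to the base law, cell $c$ has density proportional to

$$\exp\Big(2nA_cU_c\sum_z\int p_zB_c\Big)\Big(1+\sum_j\rho_{cj}\psi_cU'_{cj}\Big),\qquad \rho_{cj}=\frac{\gamma v_ct_j}{A_c'A_c^{r_c}}.\tag{10}$$

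This is positive for large $n$ by (8). Its normalizing constant and the marginal law of $U_c$ do not depend on $t$.

**Lemma 3.** *There is a deterministic function $\bar\theta_n$, not depending on $t$, such that $\theta_P=\bar\theta_n+\gamma\,\mathsf At+o_P(\gamma)$ uniformly on $\mathcal T$ under the prior. Here, with $v=\sum_{l:r_l=1}v_l$,*

$$\mathsf At(\tau)=\sum_z\frac{(-1)^z}{D_z(\tau)}\int(\lambda a+vg_zp_z)(x)\int_0^{Q_z(\tau)}\sum_jt_j\Delta_j(z,y,x)\,dy\,dx .$$

*Proof.* Normalizing $\tilde p$ does not affect the quantiles, so we use the unnormalized function

$$\tilde\Psi_z'(y)=\int(g_0\tilde p_0+g_1\tilde p_1)(\nu_{z1}+\tilde\nu_{z0})\,dx .$$

Each of the $O(h_l^{-d})$ cells of layer $l$ affects it by $O(h_l^d)$. By the Efron–Stein inequality its variance is $O(\max_lh_l^d)=o(\gamma^2)$.

The exponential tilt in (10) has parameter $O(nh_c^dA_c)=o(A_c)$. By (9), under the prior,

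$$A_c'EU'_{cj}=A_c'\rho_{cj}E\psi_c=o(\gamma),\qquad A_cA_c'E(U_cU'_{cj})=\gamma v_ct_j1(r_c=1)+o(\gamma).$$

Let $\bar\Psi_z$ be computed from $E\tilde p$ and the unperturbed outcome law. Independence of the cells and $\sum_cB_c^2=1$ give

$$E\tilde\Psi_z'(y)=\bar\Psi_z'(y)+\gamma\int(\lambda a+vg_zp_z)\sum_jt_j\Delta_j\,dx+o(\gamma),$$

uniformly in $y$. Integrate in $y$ and apply (F2), noting that $\bar\Psi_z'\to\Psi_z'$ uniformly. ∎

Generate first-phase units, in random order, from a Poisson process with intensity $2n\tilde p$, and let the design act on the first $n$. Given $P$, these are an independent sample from $P$. Revealing the additional units can only help the estimator. The exponential factors in (10) cancel the dependence of the Poisson normalizing factor on the $U_c$.

Join two units when some bump is positive at both. With $h=\max_lh_l$, counting spanning trees shows that the expected number of units in components of size greater than $k$ is

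$$O\{n(nh^d)^k\}.\tag{11}$$

By (8), there is a constant $L_0\ge2$ such that, with probability tending to one, there are at least $n$ units and all components have size at most $L_0$. The law of the first-phase data does not depend on $t$. We may therefore work on this event, at a cost $o(1)$ in any bounded risk.

Write $B_c(i)=B_c(Z_i,X_i)$. For unit $i$, define $\kappa_i=\lambda+\sum_lv_l\xi_{li}$, where

$$\xi_{li}=\sum_{c\in l}B_c(i)\sum_kB_c(k)\quad(r_l=1),\qquad \xi_{li}=\sum_{c\in l}B_c(i)\sum_{k<k'}B_c(k)B_c(k')\quad(r_l=2).$$

The inner sums run over all units, including $i$.

**Lemma 4.** *Fix $t$ and integrate out the prior. When any design selects unit $i$, the ratio of the predictive densities of $Y_i$ under $t$ and under $0$ is*

$$1+\gamma\kappa_it^\top\chi(Z_i,Y_i,X_i)+o(\gamma),\tag{12}$$

*uniformly over histories and outcomes. Under $t=0$, the predictive density is $\{1+o(1)\}\nu_{z0}/\pi_z$. If there is a single layer, of order one, with $\lambda+v_1=0$, the ratio is exactly 1 for isolated units.*

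*Proof.* Selection probabilities cancel from likelihood ratios, and the integrated likelihood factorizes over components. Consider a component $\mathcal C$ whose followed-up set is $\mathcal S$. Up to factors involving neither $t$ nor the prior variables, its likelihood $N_t(\mathcal S)$ is the base expectation of

$$\prod_c\Big(1+\sum_j\rho_{cj}\psi_cU'_{cj}\Big)\prod_{k\in\mathcal C}\Big\{1+\sum_cA_cU_cB_c(k)\Big\}\prod_{i\in\mathcal S}\Big[1+\sum_j\chi_j(i)\Big\{\gamma\lambda t_j+\sum_cA_c'U'_{cj}B_c(i)\Big\}\Big].$$

Only boundedly many cells meet $\mathcal C$. Expand the products. By (9), a term that uses $\rho_{cj}\psi_cU'_{cj}$ has mean zero unless the second product supplies at least $r_c$ factors $U_c$ and the third supplies $U'_{cj}$. Each such use therefore contributes a factor $\rho_{cj}A_c^{r_c}A_c'=\gamma v_ct_j$.

Every term depending on $t$ thus contains a factor $\gamma$, and it is $o(\gamma)$ if it also contains a further amplitude or a second $\gamma$. The remaining terms give

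$$N_t(\mathcal S)-N_0(\mathcal S)=\gamma\sum_{i\in\mathcal S}\kappa_it^\top\chi(i)+o(\gamma),\qquad N_0(\mathcal S)=1+o(1).$$

Taking ratios for $\mathcal S\cup\{i\}$ and $\mathcal S$ proves the first two claims. For an isolated unit and a single layer of order one, the expansion is exactly $N_t(\{i\})=1+\gamma(\lambda+v_1)t^\top\chi(i)$. ∎

**Proposition 2.** *Let $\gamma=m^{-1/2}$ and $\lambda\ge1$. Suppose that (8) holds, that $\lambda+\sum_{l:r_l=1}v_l=1$, and that $|\kappa_i|\le1+o(1)$ for all but $o_P(m)$ units. Then $\mathcal R^-_\ell\ge\mathcal V_\ell(\lambda)$ for every loss.*

*Proof. Step 1: likelihood expansion.* In Lemma 3 we now have $\lambda a+vg_zp_z=a_z^\lambda$. Let $i_1,i_2,\dots$ be the selected units, and let $E_0$ denote expectation under $t=0$. Put $\mathsf M(z,x)=\int\chi\chi^\top dG_z(y\mid x)$ and

$$\mathsf S_n=\gamma\sum_k\kappa_{i_k}\big[\chi(i_k)-E_0\{\chi(i_k)\mid\text{past}\}\big],\qquad \mathsf I_n=\gamma^2\sum_k\kappa_{i_k}^2\mathsf M(Z_{i_k},X_{i_k}).$$

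There are at most $m=\gamma^{-2}$ ratios (12). Each has conditional mean one under $E_0$ and differs from one by $O(\gamma)$. Their product $\mathsf L_n(t)$ therefore satisfies $E_0\mathsf L_n(t)^2\le C_t$. After centring, the remainders in (12) sum to a martingale with variance $o(1)$. Expanding the logarithm gives

$$\log\mathsf L_n(t)=t^\top\mathsf S_n-\tfrac12t^\top\mathsf I_nt+o_P(1).\tag{13}$$

Also $E_0|\mathsf S_n|^2\le C$. Since the $\kappa_i$ are bounded, the hypothesis gives, in the Loewner order,

$$\mathsf I_n\le m^{-1}\sum_k\mathsf M(Z_{i_k},X_{i_k})+o_P(1).\tag{14}$$

*Step 2: Bayes risk.* Give $t$ a centred Gaussian prior with precision matrix $\Omega$. Values of $t$ for which the construction is not yet valid at sample size $n$ may be treated as $t=0$.

On the event $\{|\mathsf S_n|\le x\}$, we may replace $\mathsf L_n(t)$ by $\exp(t^\top\mathsf S_n-t^\top\mathsf I_nt/2)$, with integrated $L_1$ error $o(1)$. This follows from (13), the second-moment bound, and dominated convergence in $t$ with envelope $1+e^{x|t|}$. The same second-moment bound shows that the event has Bayes probability tending to one as $n\to\infty$ and then $x\to\infty$.

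After this replacement the posterior is Gaussian with covariance $(\mathsf I_n+\Omega)^{-1}$. Anderson's (1955) lemma states that $E\ell(f+\mathbb G)\ge E\ell(\mathbb G)$ for fixed $f$ and centred Gaussian $\mathbb G$. By Lemma 3, the posterior risk is therefore at least

$$E\,\ell\big[\mathsf A\,\mathcal N\{0,(\mathsf I_n+\Omega)^{-1}\}\big],\tag{15}$$

up to an error that vanishes on average. By the same lemma, (15) decreases when $\mathsf I_n$ increases, so we may use the bound (14).

*Step 3: choice of directions.* Partition each arm's copy of $\mathcal X$ into equal cubes $O$. For each $O$ and $1\le k\le K_0$, consider the direction

$$\Delta^*_{O,k}=1_O\,\nu_{z0}(y\mid x)\sqrt2\cos\{\pi kG_z(y\mid x)\}.$$

At a point of $O$, the resulting matrix $\mathsf M^*$ is the identity on the block belonging to $O$ and zero elsewhere.

To obtain smooth directions, approximate the continuous factor uniformly by a polynomial with zero integral in $y$. Replace $1_O$ by a smooth cutoff with values in $[0,1]$, supported inside $O$. As these approximations improve, $\mathsf M\le\{1+o(1)\}\mathsf M^*$ and $\mathsf A\to\mathsf A^*$. We may thus use the starred quantities in (15).

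Give block $O$ prior precision $\vartheta|O|/2$, where $\vartheta\in(0,1)$. Let $n_O$ be the fraction of the budget spent in $O$, increased if necessary so that $\sum_On_O=1$. Let $\phi$ be the allocation that is constant on each $O$ and gives it mass $(n_O+\vartheta|O|/2)/(1+\vartheta)$. Then $\phi\ge\vartheta/4$.

The Gaussian process in the resulting lower bound has covariance

$$\frac1{1+\vartheta}\sum_O\frac1{\phi_O|O|\,D_z(\tau)D_z(\tau')}\int_O\!\int_O(a_z^\lambda\pi_z)(x)\,(a_z^\lambda\pi_z)(x')\,\mathsf k_{K_0}\{G_z^\tau(x),G_z^{\tau'}(x')\}\,dx\,dx',$$

where $z$ is the arm of $O$ and

$$\mathsf k_{K_0}(u,u')=\sum_{k\le K_0}\frac{2\sin(\pi ku)\sin(\pi ku')}{(\pi k)^2}\to\min(u,u')-uu'$$

uniformly. As $K_0\to\infty$ and the mesh tends to zero, this covariance approaches $\Sigma_{\lambda,\phi}/(1+\vartheta)$, uniformly over the piecewise constant allocations $\phi\ge\vartheta/4$. By Bessel's inequality all these processes satisfy (F1) with $B\le C/\vartheta$. Hence

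$$\mathcal R_\ell^-\ge\inf_{\phi\ge\vartheta/4}E\,\ell\big(\mathbb G_{\lambda,\phi}/\sqrt{1+\vartheta}\big)\ge\mathcal V_\ell(\lambda)-C\vartheta\cdot\vartheta^{-1/2}.$$

Let $\vartheta\to0$. ∎

### S.5 Proofs of the remaining results

**Proof of Theorem 3.** With no layers and $\lambda=1$, we have $\kappa_i=1$, so Proposition 2 gives $\mathcal R_\ell^-\ge\mathcal V_\ell(1)$.

Now let $s<d/4$ and $\mu>\mu_{J+1}$. Take $\varsigma=1/\log n$ and one layer of order one, with

$$\varsigma^3h^{2s}=\gamma=m^{-1/2},\qquad \lambda=\lambda_J,\qquad v_1=-2/(J-1).$$

Condition (8) holds because $\mu>4s/d$, and $\lambda+v_1=1$. By Cauchy–Schwarz, $\sum_cB_c(i)B_c(k)\in[0,1]$, with value 1 when $k=i$. In a component of size at most $J$, therefore, $1\le\xi_{1i}\le J$ and

$$\kappa_i=\frac{J+1-2\xi_{1i}}{J-1}\in[-1,1].$$

By (11), the expected number of other units is $O\{n(nh^d)^J\}$. This is $o(m)$ because $\mu>\mu_{J+1}$. Proposition 2 gives $\mathcal R^-_\ell\ge\mathcal V_\ell(\lambda_J)$.

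For the upper bound, $\Sigma_{\lambda,\phi}$ is continuous in $P$. Theorem 2 and (F1) thus give $\mathcal R_\ell^+\le E\ell(\mathbb G_{\lambda_J,\phi})$ for every $\phi$ whenever $\mu<\min(\mu_J,\mu^*)$. This settles each step. If $\mu\le4s/d$, the bound holds for every $J$; let $J\to\infty$ and then minimize over $\phi$. ∎

**Proof of Theorem 1.** By Cauchy–Schwarz, $\Sigma_{\lambda,\phi}(\tau,\tau)\ge\sigma(\lambda)^2$. Equality holds for the allocation

$$\phi_z\propto a_z^\lambda\pi_z\{G_z^\tau(1-G_z^\tau)\}^{1/2}/D_z(\tau).$$

The Gaussian risk is nondecreasing in the variance, so Theorem 3 applies. ∎

**Proof of Corollary 1.** For $c_1<c_2$, the loss $\min\{1,(\|f\|-c_1)_+/(c_2-c_1)\}$ lies between $1(\|f\|>c_2)$ and $1(\|f\|>c_1)$. For the first claim apply Theorem 3 with $c=c_1<c_2<c^*$. For the second apply its upper bound with $c^*<c_1<c_2=c$. ∎

**Proof of Theorem 4.** Take $K=1$, $\lambda=1$, and one layer of order one with

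$$v_1=-1,\qquad h^{d+4s}=(n^2\bar\eta_n)^{-1},\qquad \gamma=\varsigma^3h^{2s}.$$

Let $\varsigma\to0$ so slowly that $\varsigma\ge1/\log n$ and $\epsilon_n=o(\varsigma^3)$. The hypotheses give (8) and $\sqrt n\,\gamma\to\infty$. In Lemma 3, $\lambda a+vg_zp_z=g_{1-z}p_{1-z}$. By Assumption 1 we can choose $\Delta_1$ so that $\mathsf At(\tau)\ne0$ for $t=1$.

We may stop the design on the exceptional first-phase event. By Lemma 4, following up an isolated unit contributes nothing to the Kullback–Leibler divergence between the mixtures $t=1$ and $t=0$. Any other follow-up contributes $O(\gamma^2)$. The bound on inclusion probabilities also holds under the mixtures. By (11), the divergence is at most

$$C\gamma^2\bar\eta_nn^2h^d=C\varsigma^6\to0 .$$

The two mixtures therefore cannot be distinguished, while by Lemma 3 their targets concentrate at points a distance $\asymp\gamma$ apart. Since $\epsilon_nh^{2s}=o(\gamma)$, the result follows. ∎

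**Proof of Theorem 5.** Take $\varsigma=1/\log n$ and $\gamma=m^{-1/2}$. Use three layers, of orders $1,1,2$, with

$$\varsigma^3h_1^{\alpha+\beta}=\gamma,\qquad h_2=h_3,\qquad \varsigma^4h_2^{2\alpha+\beta}=\gamma .$$

Then $h_1/h_2\to0$, and (8) holds because $\mu>\mu^*$. With $\epsilon=2/L_0^2$, set

$$\lambda=3+2^{-d/2}\epsilon,\qquad v_3=\epsilon,\qquad v_2=-L_0\epsilon,\qquad v_1=1-\lambda-v_2<0 .$$

Thus $\lambda+v_1+v_2=1$ and

$$\kappa_i=1+v_1(\xi_{1i}-1)+v_2(\xi_{2i}-1)+v_3\xi_{3i}.$$

There are three cases.

*Unit $i$ shares no layer-1 cell with another unit.* Then $\xi_{1i}=1$. Every pair in $\xi_{3i}$ contains a unit other than $i$, and layers 2 and 3 have the same bumps, each at most 1. Hence $0\le\xi_{3i}\le L_0(\xi_{2i}-1)$. Since $\xi_{2i}\le L_0$, we get $-1\le\kappa_i\le1$.

*Unit $i$ shares a layer-1 cell with another unit, and the two form a component.* Then $\xi_{1i}\in[1,2]$. Because $h_1/h_2\to0$, we have $\xi_{2i}=2+o(1)$ and $\xi_{3i}=\sum_{c\in3}B_c(i)^3+o(1)$. The last sum lies in $[2^{-d/2},1]$. Hence $\kappa_i\le1+o(1)$, and

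$$\kappa_i\ge1+v_1+v_2+2^{-d/2}\epsilon-o(1)=-1-o(1).$$

*Unit $i$ shares a layer-1 cell with another unit and lies in a component of size at least three.* The expected number of such units is

$$O\{n(nh_1^d)(nh_2^d)\}=n^{3-\mu d/(4s)-\mu/\mu^*+o(1)}.$$

This is $o(m)$ because $\mu>\mu^\dagger$ and $2/\mu_2=1+d/(4s)$.

Proposition 2 now gives $\mathcal R_\ell^-\ge\mathcal V_\ell(\lambda)$ with $\lambda>3$. ∎
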